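\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\len}[1]{\langle #1\rangle}

\title{A Linear Outer-Iteration Bound for Row-Polar LP-Newton by Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polar LP-Newton (P-LPN) locates the optimum of a linear program by projecting
points of the objective ray onto a polytope built from the constraint rows.
Li, Matsuno, and Shi proved that \(O(n^2\LL)\) projections suffice for rational
data of dimension \(n\) and binary length \(\LL\). We give a short proof of the
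stronger bound \(2\LL+3\).

Except in the last two iterations, the projection lies in a face that misses
the objective line. By Cramer's rule, such a face is at distance at least
\(2^{-\LL}\) from the line, whereas the \(k\)-th projection residual has length
at most \(2^{\LL-k}\). As in the original theorem, the work inside each
projection is not counted.
\end{abstract}

\section{Introduction}

P-LPN treats a linear program with a known interior point as a search along a
ray. The origin and the normalized constraint rows generate a polytope \(\Q\),
and the LP is solved once the last point of the objective ray in \(\Q\) is
found. An outer iteration projects a target on the ray onto \(\Q\). It then
slides the target back to the supporting hyperplane that this projection
provides. The main complexity theorem of \citet[Theorem~3]{LiEtAl2026} states
that this process ends within \(O(n^2\LL)\) outer iterations on rational data.

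Their proof studies the endpoint of the ray and estimates how close a target
must come before the next step is exact. We look instead at the face of \(\Q\)
cut out by the current supporting hyperplane. If that face meets the objective
line, the meeting point is the next target, and the method stops there. If it
does not, then the face and the line are separated by the solution of a linear
system whose rows are input vectors. The residual joins the face to the line,
so it cannot be very short. Since residuals decay geometrically, the second
case cannot last long.

This note makes two contributions:

\begin{enumerate}
 \item \emph{A shorter proof.} The argument consists of one completed square,
 one separation, and one use of Cramer's rule. It needs no information about
 the endpoint, and it treats bounded, unbounded, and degenerate LPs alike.
 \item \emph{Sharper counts.} The same argument gives \(2\LL+3\) outer
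 iterations in place of \(O(n^2\LL)\). For coefficients drawn from a fixed
 finite set of rationals, it gives \(O(n\log(n+1))\) in place of
 \(O(n^2\log(n+1))\).
\end{enumerate}

Section~2 identifies the sources of the ideas, and Section~3 recalls the
method. Section~4 proves the bound. Section~5 draws consequences, and
Sections~6--7 compare the two proofs and conclude.

\section{Related Work}

The closest work is that of \citet{LiEtAl2026}, to whom the row-polar
formulation, P-LPN, and its corral-repair variant CR-P-LPN are due. We know of
no other proof of their rational-data bound. LP-Newton itself was introduced
for zonotopes by \citet{FujishigeEtAl2009}, who computed the projections by the
algorithm of \citet{Wolfe1976} and showed that the method is finite.
\citet{LiEtAl2026} trace their analysis to Remark~3.5 of that paper, which
views the outer step as Newton's method for the distance \(g(t)\) from the
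target to the polytope. Other versions handle standard-form LPs
\citep{KitaharaEtAl2013}, work with conic boxes \citep{SilvestriReinelt2016},
or change the outer step by adding bisection \citep{KitaharaSukegawa2019}. Here
the algorithm is left as it is.

The decay estimate comes from the theory of the discrete Newton method. There,
the ratio of successive function values and the ratio of successive slopes sum
to at most one, so the product of value and slope falls by a factor of at least
four per step; see \citet{Radzik1998} and \citet[Lemma~3.1 of the arXiv
version]{DadushEtAl2023}. \citet{LiEtAl2026} use the inequality for the sum.
Lemma~\ref{lem:decay} uses the product \(gg'\), which is the inner product
\(s_k\) below, and proves its decay without derivatives. Playing such decay
against an integrality bound is also standard in that theory.

The arithmetic is classical as well. Lemma~\ref{lem:basic} is the usual
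estimate for basic solutions \citep[Chapter~10]{Schrijver1986}, and
\citet{DezaEtAl2023} study lower bounds on the distance between disjoint
rational polytopes in general. What we add is the observation that a bound of
this kind applies to the current face and the objective line in all but the
last two iterations.

\section{Row-Polar Iteration and LP Recovery}

\noindent\textbf{Problem and data.}
Translating an interior point to the origin and dividing each row by its slack
puts an inequality-form LP in the form
\[
 (\mathrm P)\qquad
 \max\{\bm\gamma^T\bm x:\bm v_i^T\bm x\leq1\ (i=1,\ldots,m)\},
\]
where \(\bm v_i,\bm\gamma\in\R^n\) and \(\bm\gamma\neq\bm0\). Put
\(\bm v_0:=\bm0\) and \(\Q:=\conv\{\bm v_0,\ldots,\bm v_m\}\), and call the
\(\bm v_i\) generators. Norms without a subscript are Euclidean. The method
starts from any \(t_0>0\) with \(t_0\bm\gamma\notin\Q\). This covers the choice
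\(t_0>\max_{0\leq i\leq m}\bm\gamma^T\bm v_i/\norm{\bm\gamma}^2\) of
\citet{LiEtAl2026}.

\smallskip
\noindent\textbf{The outer iteration.}
At iteration \(k=0,1,\ldots\), P-LPN computes the point \(\bm z_k\) of \(\Q\)
nearest to the target \(\bm y_k:=t_k\bm\gamma\), and sets
\[
 \bm d_k:=\bm y_k-\bm z_k,\qquad
 h_k:=\bm d_k^T\bm z_k,\qquad
 s_k:=\bm d_k^T\bm\gamma.
\]
It stops if \(h_k=0\), which includes the case \(\bm y_k\in\Q\). Otherwise
iteration \(k\) is \emph{nonterminal}, and the method continues with
\(t_{k+1}:=h_k/s_k\). This is Algorithm~1 of \citet{LiEtAl2026}, whose radius
is \(\rho_k=t_k\norm{\bm\gamma}\). Every projection, including the last, counts
as one completed outer iteration.

The nearest point \(\bm z_k\in\Q\) is characterized by the projection
inequality
\begin{equation}\label{eq:support}
 \bm d_k^T\bm q\leq\bm d_k^T\bm z_k=h_k\qquad(\bm q\in\Q).
\end{equation}
Taking \(\bm q=\bm0\) shows that \(h_k>0\) at a nonterminal iteration. Also,
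\(t_ks_k=\bm d_k^T\bm y_k=h_k+\norm{\bm d_k}^2\). By induction from \(t_0>0\),
every nonterminal iteration therefore satisfies
\begin{equation}\label{eq:step}
 s_k>0,\qquad 0<t_{k+1}<t_k,\qquad
 (t_k-t_{k+1})\,s_k=\norm{\bm d_k}^2 .
\end{equation}

\smallskip
\noindent\textbf{What the method returns.}
The iteration count does not depend on the following recovery rules of
\citet{LiEtAl2026}. We verify them to show that stopping solves
\((\mathrm P)\).

\begin{proposition}[Outcome at termination]\label{prop:outcome}
Suppose that P-LPN stops at iteration \(k\). If \(\bm d_k\neq\bm0\), then
\((\mathrm P)\) is unbounded along \(\bm d_k\). If \(\bm d_k=\bm0\), write
\(\bm y_k\) as a convex combination \(\sum_{i=0}^m\lambda_i\bm v_i\). Then
\(\bm x^*:=\bm d_{k-1}/h_{k-1}\) and \(u_i^*:=\lambda_i/t_k\)
\((i=1,\ldots,m)\) are primal and dual optimal.
\end{proposition}

\begin{proof}
In the first case, \(\bm v_i^T\bm d_k\leq h_k=0\) for all \(i\), and
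\(\bm\gamma^T\bm d_k=\norm{\bm d_k}^2/t_k>0\). In the second case \(k\geq1\),
since \(\bm y_0\notin\Q\). The point \(\bm x^*\) is feasible by
\eqref{eq:support} and has value \(s_{k-1}/h_{k-1}=1/t_k\). The multipliers are
nonnegative, with \(\sum_iu_i^*\bm v_i=\bm\gamma\) and
\(\sum_iu_i^*\leq1/t_k\). Weak duality finishes the proof.
\end{proof}

\section{P-LPN: Residual Decay and the Outer-Iteration Bound}

The first estimate holds for arbitrary real data.

\begin{lemma}[Residual decay]\label{lem:decay}
Every nonterminal iteration \(k\) satisfies
\(\norm{\bm d_k}\leq2^{-k}\norm{\bm y_0}\).
\end{lemma}

\begin{proof}
Take the inner product of \(\bm d_{k+1}\) with
\[
 (t_k-t_{k+1})\bm\gamma=(\bm d_k-\bm d_{k+1})+(\bm z_k-\bm z_{k+1}).
\]
Since \(\bm d_{k+1}^T(\bm z_k-\bm z_{k+1})\leq0\) by \eqref{eq:support},
\[
 (t_k-t_{k+1})\,s_{k+1}
 \leq\bm d_{k+1}^T(\bm d_k-\bm d_{k+1})
 =\tfrac14\norm{\bm d_k}^2-\norm{\bm d_{k+1}-\tfrac12\bm d_k}^2
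 \leq\tfrac14\norm{\bm d_k}^2 .
\]
Comparison with \eqref{eq:step} gives \(s_{k+1}\leq s_k/4\) at every
nonterminal iteration. Using \eqref{eq:step} again,
\[
 \norm{\bm d_k}^2\leq t_0s_k\leq4^{-k}t_0s_0
 =4^{-k}\bm d_0^T\bm y_0\leq4^{-k}\norm{\bm y_0}^2 .
\]
The last step holds because \(\bm0\in\Q\) implies
\(\norm{\bm d_0}\leq\norm{\bm y_0}\).
\end{proof}

The second estimate is the textbook bound from Cramer's rule, proved here to
fix the constant. The \emph{augmented row} of a linear constraint consists of
its coefficients and its right-hand side.

\begin{lemma}[Size of a basic solution]\label{lem:basic}
A feasible finite system of linear equations and weak inequalities in \(n\)
unknowns, with integer data, has a solution \(\bm x\) for which
\(\norm{\bm x}\) is at most the product of the \(\ell_1\)-norms of some
\(r\leq n\) of its augmented rows.
\end{lemma}

\begin{proof}
A minimal face of a nonempty polyhedron is the solution set of \(r\leq n\)
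linearly independent constraints taken as equations
\citep[Theorem~8.4]{Schrijver1986}. Solve these equations using \(r\)
independent columns, with the other unknowns set to zero. By Cramer's rule,
each of the \(r\) coordinates is an \(r\times r\) minor of the augmented rows
divided by a nonzero integer. Different coordinates use different column sets.
Hence the terms of all these minors occur, in absolute value, as distinct terms
in the expanded product of the \(\ell_1\)-norms of the rows. That product
therefore bounds \(\norm{\bm x}_1\geq\norm{\bm x}\).
\end{proof}

For a rational number or vector \(\bm w\), with entries \(p_j/q_j\) in lowest
terms and \(q_j>0\), let \(\len{\bm w}\) be the total number of binary digits
of the \(|p_j|\) and \(q_j\). Counting signs or separators as well would only
increase this length. We have
\begin{equation}\label{eq:length}
 \Bigl(\prod_jq_j\Bigr)\bigl(1+\norm{\bm w}_1\bigr)
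 \leq\prod_j\bigl(q_j+|p_j|\bigr)\leq2^{\len{\bm w}} .
\end{equation}

\begin{theorem}[Linear outer-iteration bound]\label{thm:main}
Let \(\bm v_0,\ldots,\bm v_m\), \(\bm\gamma\), and \(t_0\) be rational, with
total binary length \(\LL\). With exact arithmetic and exact projections, P-LPN
stops after at most \(2\LL+3\) completed outer iterations. In particular, the
count is \(O(n^2\LL)\) and \(O(\LL^3)\).
\end{theorem}

\begin{proof}
Suppose that iterations \(k\) and \(k+1\) are both nonterminal. We show that
\(k\leq2\LL\).

Write \(\bm z_k\) as a convex combination, with positive weights, of generators
\(\bm v_i\), \(i\in C\). By \eqref{eq:support}, the numbers
\(\bm d_k^T\bm v_i\), \(i\in C\), are at most \(h_k\). Their weighted average is
\(h_k\), so they all equal \(h_k\). Thus \(F:=\conv\{\bm v_i:i\in C\}\) lies in
the hyperplane \(\{\bm q:\bm d_k^T\bm q=h_k\}\). Because \(s_k>0\), the line
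\(\R\bm\gamma\) meets this hyperplane only at \(\bm y_{k+1}\). That point is
outside \(\Q\), since iteration \(k+1\) is nonterminal. Hence \emph{the line
misses \(F\)}.

A linear function that strictly separates the polytope \(F\) from this line is
bounded on one side along the line, and so vanishes on it. After scaling, it
gives a solution of
\begin{equation}\label{eq:separate}
 \bm\gamma^T\bm x=0,\qquad \bm v_i^T\bm x\geq1\quad(i\in C).
\end{equation}
Every solution of \eqref{eq:separate} has \(\bm y_k^T\bm x=0\) and
\(\bm z_k^T\bm x\geq1\), so Lemma~\ref{lem:decay} yields
\begin{equation}\label{eq:key}
 1\leq(\bm z_k-\bm y_k)^T\bm x\leq\norm{\bm d_k}\,\norm{\bm x}
 \leq2^{-k}\norm{\bm y_0}\,\norm{\bm x}.
\end{equation}

Each constraint in \eqref{eq:separate} has its own input vector \(\bm w\) as
coefficients, and has right-hand side zero or one. By \eqref{eq:length},
clearing its denominators gives an integer augmented row of \(\ell_1\)-norm at
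most \(2^{\len{\bm w}}\). Lemma~\ref{lem:basic} then provides a solution with
\(\norm{\bm x}\leq2^{\LL}\). Also,
\(\norm{\bm y_0}\leq2^{\len{t_0}+\len{\bm\gamma}}\leq2^{\LL}\) by
\eqref{eq:length}. Now \eqref{eq:key} gives \(k\leq2\LL\).

Iteration \(k+2\) is executed only if iterations \(k\) and \(k+1\) are
nonterminal. Hence every executed iteration has its index in
\(\{0,1,\ldots,2\LL+2\}\).
\end{proof}

\section{Further Bounds and CR-P-LPN}

Lemma~\ref{lem:basic} involves at most \(n\) rows. The same proof therefore
gives counts that do not grow with the number of constraints.

\begin{corollary}[Bounds independent of \(m\)]\label{cor:rows}
Assume the hypotheses of Theorem~\ref{thm:main}.
\begin{enumerate}
 \item If each of \(\bm v_0,\ldots,\bm v_m,\bm\gamma,t_0\) has binary length at
 most \(\ell\), then P-LPN completes at most \((n+2)\ell+3\) outer iterations.
 \item If the entries of the generators and of \(\bm\gamma\) come from a fixed
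 finite set of rationals, and
 \(t_0=1+\max_i\bm\gamma^T\bm v_i/\norm{\bm\gamma}^2\), then P-LPN completes
 \(O(n\log(n+1))\) outer iterations.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, use \(\norm{\bm x}\leq2^{n\ell}\) and
\(\norm{\bm y_0}\leq2^{2\ell}\) in \eqref{eq:key}. For the second, multiply
\eqref{eq:separate} by a common denominator of the fixed set. Each augmented
row then has \(\ell_1\)-norm at most \(\kappa(n+1)\), where \(\kappa\geq1\)
depends only on that set. Now use \(\norm{\bm x}\leq(\kappa(n+1))^n\) and
\(\norm{\bm y_0}\leq\norm{\bm\gamma}+\max_i\norm{\bm v_i}=O(\sqrt n)\) in
\eqref{eq:key}.
\end{proof}

\smallskip
\noindent\textbf{Corral repair.}
CR-P-LPN starts Wolfe's algorithm from a repaired copy of the previous active
set. It accepts a point of \(\Q\) only if that point is the target or satisfies
\eqref{eq:support} at every generator. In either case the accepted point is the
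unique projection, as observed by \citet[Theorem~4]{LiEtAl2026}. In exact
arithmetic, CR-P-LPN thus performs the iteration of Section~3, and
Proposition~\ref{prop:outcome}, Theorem~\ref{thm:main}, and
Corollary~\ref{cor:rows} apply to it unchanged.

\smallskip
\noindent\textbf{Real data.}
Rationality was not used in deriving \eqref{eq:key}. Fix one solution
\(\bm x_C\) for each of the finitely many nonempty sets \(C\) that make
\eqref{eq:separate} feasible. Whenever iterations \(k\) and \(k+1\) are
nonterminal, \(2^k\leq\norm{\bm y_0}\max_C\norm{\bm x_C}\). Hence P-LPN also
terminates on arbitrary real data.

\section{Discussion}

The two proofs share the geometric decay and differ in how they turn it into
exact termination. \citet{LiEtAl2026} project \(\bm\gamma\) onto the tangent
cone at the endpoint and apply the conic Carath\'eodory theorem. From this they
construct an interval on which the distance \(g\) is linear, and they derive
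global lower bounds for \(g\) and \(g'\). To estimate the length of that
interval and the slope on it, they bound the encoding length of the endpoint,
and then that of the solution of a Gram system built from the endpoint.

System~\eqref{eq:separate} replaces all of these steps. Its rows are input
vectors, so no computed point needs an encoding estimate. This also explains
the better count. The earlier proof loses a factor \(n\) in each of two nested
determinant bounds. Here there is one determinant bound, in which each row is
charged only its own length.

\subsection*{Limitations}

Like the theorem it strengthens, Theorem~\ref{thm:main} counts exact
projections. It says nothing about their cost or about floating-point runs. In
particular, it implies no polynomial running time for P-LPN: on general
nearest-point instances, Wolfe's algorithm with its original insertion rule can
take exponentially many steps \citep{DisserMosis2026}. The count in terms of
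\(m\) and \(n\) alone for real data \citep[Theorem~2]{LiEtAl2026} is a separate
result, which we neither use nor reprove. We do not claim that \(2\LL+3\) is
tight.

\section{Conclusion}

Until its last two iterations, P-LPN projects onto faces that miss the
objective line. On rational data, the residual at such an iteration \(k\) has
length at least \(2^{-\LL}\) and at most \(2^{\LL-k}\). Comparing these two
numbers proves the outer-iteration theorem of \citet{LiEtAl2026} and removes
its factor \(n^2\), with or without corral repair.

\end{document}
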